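\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Dany}{D_{\mathrm{any}}}
\newcommand{\Dpair}{D_{\mathrm{pair}}}
\newcommand{\Done}{D_{\mathrm{one}}}

\title{Tightness of entropy counting for latent inner product recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
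Let a graph on $n$ vertices with edge density $p$ be generated from uniform points $z_1,\dots,z_n$ on the sphere in $\R^d$. Entropy counting, as used by Mao and Zhang, limits how well the inner products $\ip{z_i,z_j}$ can be estimated, whatever mechanism produces the graph. For $\log n\ll d\ll nh(p)$, where $h$ is the binary entropy function, the relative mean squared error is at least $\exp(-(1+o(1))nh(p)/d)$. We ask whether a latent space model, in which each edge depends on one inner product, can attain this limit. We show that it can if $d\ll nh(p)/\log n$: a single link function achieves the same exponent as the best encoder. We also show that it cannot if the average degree $np$ is at most $(2-\varepsilon)d$, even if each pair of vertices has its own link. For such models and $d\le n^{1-\varepsilon}$ the constant $2$ is sharp. When $np\sim\alpha d$, the least error jumps from $p^{o(1)}$ to $p^{\alpha+o(1)}$ at the rigidity threshold $\alpha=2$.
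\end{abstract}

\section{Introduction}

A latent space model explains a network by hidden positions $z_1,\dots,z_n\in\R^d$ of its vertices \cite{HRH02,Pen03}. Given the positions, each pair $\{i,j\}$ is joined independently with a probability determined by $z_i$ and $z_j$. If the positions lie on the unit sphere and the rule is invariant under orthogonal transformations, this probability is $\kappa(\ip{z_i,z_j})$ for a link function $\kappa:[-1,1]\to[0,1]$. The statistician sees the adjacency matrix $A$ and wants to estimate the inner products $X_{ij}:=\ip{z_i,z_j}$.

Work on this problem usually fixes a link, or a class of regular links, and analyzes a spectral estimator \cite{AD19,LS23,MM26}. For the step function with edge density $p$, Fernandez and Zhu \cite{FZ26} obtain a relative squared error of order $\frac{d\log n}{nh(p)}+\frac{\log(1/p)}{d}$ when $d\ll nh(p)/\log n$. Here $h(p):=-p\log p-(1-p)\log(1-p)$. The choice of link matters: for smooth links, Mao, Wu and Xu \cite{MWX26} show that recovery already fails beyond $d=\sqrt n$. In contrast, the negative result of Mao and Zhang \cite{MZ24} does not involve the link. They compare the entropy of $A$ with the rate-distortion function of $X$ and conclude that no mechanism allows recovery when $d\gtrsim nh(p)$. For smaller $d$, this comparison only excludes errors below about $e^{-nh(p)/d}$, and they expect it to be too weak to give optimal rates.

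The bound of \cite{MZ24} treats the graph as a code for the geometry. This raises the question studied here: \emph{how good a code can a latent space graph be?} An optimal encoder looks at all the points at once, while an edge of a latent space graph looks at one number. We prove in Theorem~\ref{thm:main} that this restriction costs nothing in the exponent when $d\ll nh(p)/\log n$. There is one link function for which the error is $e^{-(1+o(1))nh(p)/d}$. On the other hand, if $np\le(2-\varepsilon)d$, then every choice of links has error at least $\exp(-C\sqrt{\log(n/d)})$. For $np\asymp d$ this is much larger than the entropy bound, which is a power of $d/n$. With two types of vertices and $d\le n^{1-\varepsilon}$, the entropy bound is attained as soon as $np\ge(2+\varepsilon)d$.

At $np=2d$ the graph has as many edges as the points have coordinates. This is Maxwell's count from rigidity theory, which was brought to Gram matrix completion in \cite{SC10}. Peled and Peleg \cite{PP24} show that it is the rigidity threshold of the Erd\H{o}s--R\'enyi graph for $\log n\ll np\ll\sqrt n$; see \cite{KLM26} for denser graphs. In that setting the graph is independent of the points and each edge reports an exact real number. In ours the edges report nothing, and all the information is in where they are. Our lower bound therefore needs a sum over all possible graphs, together with quantitative control of their rigidity matrices. Its key step, Lemma~\ref{lem:count}, bounds a negative moment of a determinant of the rigidity matrix, summed over all graphs that can be oriented with out-degrees at most $(1-\varepsilon)d$.

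The closest precedent for the upper bounds is due to Boufounos \cite{Bou12}. For a vector observed through known i.i.d.\ Gaussian measurements, he shows that a non-monotone one-bit quantizer with independent dithers gives an error exponentially small in the number of bits per coordinate. Adaptive thresholds \cite{BFNPW17} have the same effect. We borrow the idea of a rapidly oscillating quantizer and combine it with random binning \cite{Cov75}. Our setting differs in three ways. The measurement vectors are themselves the unknowns, all pairs share one link with no dither, and we need the exact constant in the exponent.

\section{Main results}

Let $z_1,\dots,z_n$ be i.i.d.\ uniform on the unit sphere $\cS^{d-1}$, let $Z:=[z_1\dots z_n]^\top$, and let $X:=ZZ^\top$. We use the loss of \cite{MZ24},
\[
L(X,\hat X):=\frac{d}{n(n+1)}\|X-\hat X\|_F^2,
\]
under which the estimator $I_n$ has risk at most $1$. Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$. Throughout,
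\[
\log n\ll d\ll n,\qquad 0<p\le 1/2,\qquad \beta:=\frac{nh(p)}{d}.
\]

\begin{definition}[Least risks]
Consider models for a graph $A$ given $Z$ that satisfy $\sum_{i<j}\E A_{ij}\le\binom n2p$, and estimators $\hat X(A)$ that know the model. We denote the infimum of $\E L(X,\hat X)$ over estimators and models by
\begin{itemize}
\item $\Dany$, if the conditional law of $A$ given $Z$ is arbitrary;
\item $\Dpair$, if the $A_{ij}$, $i<j$, are conditionally independent with law $\mathrm{Bernoulli}(\kappa_{ij}(X_{ij}))$, for measurable links $\kappa_{ij}:[-1,1]\to[0,1]$;
\item $\Done$, if in addition all the $\kappa_{ij}$ are equal.
\end{itemize}
\end{definition}

Thus $\Dany\le\Dpair\le\Done$, and $\Done$ refers to the usual latent space model. Our benchmark is the following form of the bound in \cite{MZ24}. It comes from replacing the Powers--St{\o}rmer inequality in their argument, which costs a factor of $2$ in the exponent, by a known Lipschitz estimate.

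\begin{lemma}[Entropy counting]\label{lem:any}
If $\beta\to\infty$, then $\Dany=e^{-(1+o(1))\beta}$.
\end{lemma}

Our main result says when link functions can reach this benchmark.

\begin{theorem}[Optimal links]\label{thm:main}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $d\ll nh(p)/\log n$, then $\Done=e^{-(1+o(1))\beta}$.
\item[(b)] If $np\ge(2+\varepsilon)d$ and $d\le n^{1-\varepsilon}$, then $\Dpair=e^{-(1+o(1))\beta}$. It suffices to divide the vertices into two types and let $\kappa_{ij}$ depend only on the types of $i$ and $j$.
\item[(c)] If $np\le(2-\varepsilon)d$, then $\Dpair\ge\exp\big(-C\sqrt{\log(n/d)}\big)$ for large $n$, where $C$ depends only on $\varepsilon$.
\end{enumerate}
\end{theorem}

For example, at $p=1/2$ part (a) gives a link with risk $2^{-(1+o(1))n/d}$. The link we construct is $\{0,1\}$-valued and oscillates rapidly. For such links the oscillation is necessary. A $\{0,1\}$-valued link with $s\ge1$ jumps produces at most $(Csn/d)^{nd}$ graphs by \eqref{eq:warren} below, so its risk is at least $(d/(sn))^{2+o(1)}$ by \eqref{eq:fano}.

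Parts (b) and (c) exhibit a discontinuity that entropy counting does not see.

\begin{corollary}[Jump at the rigidity threshold]\label{cor:jump}
Suppose that $d\le n^{1-\varepsilon}$ and $np/d\to\alpha\in(0,\infty)$. Then $\Dany=p^{\alpha+o(1)}$, whereas
\[
\Dpair=\begin{cases}p^{o(1)}&\text{if }\alpha<2,\\ p^{\alpha+o(1)}&\text{if }\alpha>2.\end{cases}
\]
\end{corollary}

\begin{proof}
Here $\beta\sim\alpha\log(1/p)$ and $\log(n/d)\sim\log(1/p)\to\infty$. Apply Lemma~\ref{lem:any}, parts (b) and (c), and the bound $\Dpair\le1$.
\end{proof}

Because part (c) lets the links vary, it also covers the Gaussian prior.

\begin{corollary}[Gaussian latent points]
Let the $z_i$ instead be i.i.d.\ $N(0,\frac1dI_d)$. Let the edges be conditionally independent with probabilities $\kappa(z_i,z_j)$, where $\kappa$ is any orthogonally invariant kernel with edge density $p$. If $np\le(2-\varepsilon)d$, then for large $n$ every estimator has risk at least $\exp(-C\sqrt{\log(n/d)})$, where $C$ depends only on $\varepsilon$.
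\end{corollary}

\begin{proof}
Reveal the norms $r_i:=\|z_i\|$. The directions are then i.i.d.\ uniform, and each edge depends on the inner product of two directions through a known link. With probability at least $\varepsilon/4-o(1)$, the conditional edge density is at most $(2-\varepsilon/2)d/n$ and all $r_i\ge1/2$. On this event, apply part (c) to the estimator $\hat X_{ij}/(r_ir_j)$.
\end{proof}

\paragraph{Open problems.}
Our arguments leave the following questions unanswered.
\begin{itemize}
\item \emph{One link near the threshold:} For $d\le n^{1-\varepsilon}$, a single link attains the entropy bound if $np\gg d$ and fails to if $np\sim\alpha d$ with $\alpha<2$. For fixed $\alpha>2$ we need two types of vertices. Does Corollary~\ref{cor:jump} hold for $\Done$?
\item \emph{Rate below the threshold:} We do not expect the square root in part (c) to be optimal. We conjecture that $\Dpair\asymp1/\log(1/p)$ for fixed $\alpha<2$.
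\item \emph{Efficient estimation:} Our estimators use posterior sampling and exhaustive search. Is there a link for which the exponent $\beta$ is attained in polynomial time?
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}

Section~\ref{sec:prelim} collects standard tools and proves Lemma~\ref{lem:any}, which gives the lower bounds in (a) and (b). The corresponding upper bounds are proved in Sections~\ref{sec:a} and~\ref{sec:b}, and part (c) in Section~\ref{sec:c}. We take $n$ large throughout. Since the loss is convex, randomization of an estimator can be removed by averaging.

\subsection{Preliminaries}\label{sec:prelim}

For a pair $e=\{i,j\}$ write $X_e:=X_{ij}$. Let $Z_J$ be the submatrix of $Z$ with rows in $J$, and let $\mu$ be the law of $Z$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_d$ for the $d$th singular value, and $\cO(d)$ for the orthogonal group. Constants $c,C>0$ may change from line to line. We use the following facts.

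\begin{itemize}
\item For a unit vector $u$, the variable $\ip{u,z_1}$ has a density proportional to $(1-x^2)^{(d-3)/2}$ and bounded by $\sqrt d$, and $\p(|\ip{u,z_1}|\ge x)\le2e^{-dx^2/2}$. A subset of $\cS^{d-1}$ of diameter $r$ has measure at most $(Cr)^{d-1}$. For $r<1$ the sphere has an $r$-net of size at most $(3/r)^d$.
\item For fixed $J$, with probability at least $1-2e^{-cs^2}$ the singular values of $\sqrt d\,Z_J$ are within $C\sqrt d+s$ of $\sqrt{|J|}$ \cite[Theorem~5.39]{Ver10}. Call $Z$ \emph{well conditioned} if the singular values of $\sqrt{d/n}\,Z$ lie in $[1/2,2]$. This fails with probability at most $e^{-cn}$.
\item By \cite[Lemma~5.4]{TBSSR16}, any two matrices $V,V'$ of the same size with $d$ columns satisfy
\begin{equation}\label{eq:procrustes}
\min_{O\in\cO(d)}\|V-V'O\|_F\le\frac{2}{\sigma_d(V)}\|VV^\top-V'V'^\top\|_F .
\end{equation}
\item By Warren's theorem \cite{War68,PR93}, the number of sign patterns of $k$ polynomials of degree at most $2$ in $m$ real variables is at most
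\begin{equation}\label{eq:warren}
(C+Ck/m)^m .
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:gram}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] Suppose that $Z$ is well conditioned and $\|\hat Z-ZO\|_F\le\delta\sqrt n$ for some $O\in\cO(d)$. Let $\tilde Z$ be the Frobenius projection of $\hat Z$ onto $\{V:\|V\|\le2\sqrt{n/d}\}$. Then $L(X,\tilde Z\tilde Z^\top)\le16\delta^2$.
\item[(ii)] For any $\hat X$, the well conditioned $Z$ with $L(ZZ^\top,\hat X)\le\delta^2$ are covered by $(3/\delta)^{d^2}$ Frobenius balls of radius $C\delta\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Projection onto a convex set containing $ZO$ does not increase the distance to $ZO$, and $\|\tilde Z\tilde Z^\top-X\|_F\le(\|\tilde Z\|+\|Z\|)\|\tilde Z-ZO\|_F$.

(ii) Fix one such matrix $Z_0$. By \eqref{eq:procrustes}, every other one is within $C\delta\sqrt n$ of $Z_0O$ for some $O$. Now replace $O$ by a point of a $\delta$-net of $\cO(d)$ in the spectral norm.
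\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:any}]
For any $u\in\R^d$, the bound on sets of small diameter gives $\E e^{-d\|z_1-u\|^2/\delta^2}\le(C\delta)^{d-1}$. By Markov's inequality, a Frobenius ball of radius $\delta\sqrt n$ has $\mu$-measure at most $(C\delta)^{n(d-1)}$.

Fix a small $\theta>0$, suppose that $\hat X$ has risk $D<\theta$, and put $\delta^2:=D/\theta$. The event that $Z$ is well conditioned and $L(X,\hat X)\le\delta^2$ has probability at least $1-2\theta$. If $Z$ and $A$ were independent, its probability would be at most $(3/\delta)^{d^2}(C\delta)^{n(d-1)}$ by Lemma~\ref{lem:gram}(ii). Data processing therefore gives
\[
H(A)\ge I(Z;A)\ge(1-3\theta)\,nd\log(1/\delta)-Cnd .
\]
Since $\theta$ is arbitrary,
\begin{equation}\label{eq:fano}
H(A)\le ndR\ \text{ and }\ R\to\infty\qquad\Longrightarrow\qquad D\ge e^{-(2+o(1))R}.
\end{equation}
As $H(A)\le\binom n2h(p)$, we may take $R=\beta/2$.

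Conversely, there are $e^{(1+o(1))nd\beta/2}$ graphs with $\lfloor\binom n2p\rfloor$ edges. This is enough to encode the nearest point to every $z_i$ in a net of mesh $e^{-(1-o(1))\beta/2}$. Apply Lemma~\ref{lem:gram}(i). The event that $Z$ is not well conditioned contributes $n^{O(1)}e^{-cn}\ll e^{-\beta}$ to the risk.
\end{proof}

\subsection{Case $d\ll nh(p)/\log n$}\label{sec:a}

Write $h:=h(p)$. The hypothesis says that $\beta\gg\log n$. It forces $p\ge1/n$, so $h/2\le p\log(1/p)\le h\le p\log(en)$, and hence $np\gg d+\beta$. Fix $\delta\in(0,1/4)$, and choose a length $\ell$ and an integer $K$ with
\[
\ell:=e^{-(1-\delta)\beta/2},\qquad \log n+\beta/d\ll\log K\ll\beta .
\]
Thus $K$ exceeds every power of $n$, while $K^{O(1)}=e^{o(\beta)}$. We call a probability \emph{negligible} if it is at most $K^{O(1)}\ell^2$. In particular, $e^{-cnp}$ and $K^{-cd}$ are negligible.

Let $\gamma>0$ be a small absolute constant. We choose the link at random. Divide $\R$ into intervals of length $K\ell$, called \emph{blocks}. Independently with probability $\gamma$, \emph{split} each block into $K$ intervals of length $\ell$. These short intervals and the unsplit blocks are the \emph{cells}. Let $\kappa$ be constant on each cell, with i.i.d.\ $\mathrm{Bernoulli}(p)$ values, and let $A_e:=\kappa(X_e)$. We regard the partition into cells as part of $\kappa$. We will prove the following statement.

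\begin{quote}
$(\ast)$ In this model on $n+2$ vertices, $\ip{z_{n+1},z_{n+2}}$ can be estimated from $\kappa$ and the graph to within $2K^2\ell$, except with negligible probability.
\end{quote}

This implies part (a). Apply $(\ast)$ to every pair, with $n-2$ and $(1-\delta)p$ in place of $n$ and $p$. Since $h((1-\delta)p)\ge(1-\delta)h$, the risk averaged over $\kappa$ is at most $e^{-(1-2\delta-o(1))\beta}$. By Markov's inequality, the edge density of $\kappa$ is at most $p$ with probability at least $\delta$. Some such $\kappa$ has risk at most $1/\delta$ times the average, and $\delta$ is arbitrary.

To prove $(\ast)$, we first show that a posterior sample locates most of $z_1,\dots,z_n$. We then use it to locate the two remaining points.

Say that a pair $e$ \emph{collides} if $X_e$ lies in the same block as $X_{e'}$ for some pair $e'\ne e$. Call $Z$ \emph{regular} if
\begin{enumerate}
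\item[(R1)] at most $4n$ pairs collide;
\item[(R2)] $\sigma_d(Z_J)\ge1/K$ whenever $|J|=2d$;
\item[(R3)] $Z$ is well conditioned, and $\|Z_J\|^2\le n/(100d)$ whenever $|J|\le\gamma n$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
The matrix $Z$ is regular except with negligible probability. Moreover, fix points $(z_j)_{j\in S}$, $S\subset[n]$, that satisfy (R2), and mark at most $n^2$ blocks. Then a uniform $z\in\cS^{d-1}$ satisfies
\begin{equation}\label{eq:pin}
\p\big(\ip{z,z_j}\text{ lies in a marked block for at least $2d$ indices }j\in S\big)\le K^{O(d)}\ell^d .
\end{equation}
\end{lemma}

\begin{proof}
If (R1) fails, there are two collisions $(e_1,e_1')$ and $(e_2,e_2')$ with $e_2$ disjoint from $e_1\cup e_1'$. Integrating over a vertex of $e_2\setminus e_2'$ and then over a vertex of $e_1\setminus e_1'$ bounds the probability of this by $n^8(\sqrt dK\ell)^2$.

If (R2) fails for $J$, then some $u$ in a $(1/K)$-net has $|\ip{u,z_j}|\le2/K$ for all $j\in J$. This has total probability at most $n^{2d}(3K)^d(4\sqrt d/K)^{2d}\le K^{-d/2}$. For small $\gamma$, (R3) follows from the singular value bound with $s=\sqrt n/20$ and a union bound over at most $e^{nh(\gamma)}$ sets.

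For \eqref{eq:pin}, there are at most $n^{6d}$ choices of $2d$ indices and their blocks. By (R2), each choice confines $z$ to a set of diameter at most $\sqrt{2d}\,K^2\ell$. Finally, $\ell^{d-1}\le K^d\ell^d$.
\end{proof}

The next lemma is a standard Vapnik--Chervonenkis estimate.

\begin{lemma}\label{lem:vc}
Fix an interval $I_e$ for each pair $e$. Let $\cH$ consist of the sets $\{e:(VV^\top)_e\in I_e\}$ for $V\in\R^{n\times d}$, the sets $\binom U2$ for $U\subset[n]$, and their complements. Let $b_e$ be i.i.d.\ $\mathrm{Bernoulli}(q)$ with $nq\gg d$. Then with probability at least $1-e^{-n}$,
\[
M:=\sup_{H\in\cH}\Big|\sum_{e\in H}(b_e-q)\Big|\le6\Big(\frac d{nq}\Big)^{1/3}n^2q=o(n^2q).
\]
\end{lemma}

\begin{proof}
Let $s:=(d/(nq))^{1/3}$. By \eqref{eq:warren}, $\cH$ has at most $(C+Ck/(nd))^{nd}\le(C/s^2)^{nd}e^{s^2k}$ traces on any $k$ pairs. Symmetrize, condition on the set $\{e:b_e=1\}$, and sum over the traces on this set. This gives
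\[
\E e^{sM}\le2(C/s^2)^{nd}\,\E e^{3s^2\sum_eb_e}\le2(C/s^2)^{nd}e^{3s^2n^2q}.
\]
Since $s^2n^2q=nd/s$, Markov's inequality finishes the proof.
\end{proof}

Let $Z'$ be a sample from the posterior law of $Z$ given $\kappa$ and the graph $A$ on $[n]$, and let $X':=Z'Z'^\top$. Then $(Z',\kappa)$ has the same law as $(Z,\kappa)$.

\begin{lemma}\label{lem:cells}
Fix $\eta>0$. Except with negligible probability, $X_e$ and $X'_e$ lie in the same cell for all but $\eta n^2$ pairs $e$.
\end{lemma}

\begin{proof}
Condition on the partition into cells. If $Z$ is regular, then given $Z$, the graph $A$ agrees with an i.i.d.\ $\mathrm{Bernoulli}(p)$ array outside $4n=o(n^2p)$ pairs. Apply Lemma~\ref{lem:vc} with $I_e$ the cell of $X_e$. Except with negligible probability, $A$ is \emph{typical}, meaning that $\sum_{e\in H}(A_e-p)=o(n^2p)$ uniformly over $H\in\cH$.

The posterior is $\mu$ conditioned on producing the graph $A$. By \eqref{eq:warren}, at most $(Cn^2/\ell)^{nd}$ graphs can be produced. So except with probability $(Cn^2/K)^{nd}$, the conditioning event has measure at least $v:=(\ell/K)^{nd}$. It is therefore enough to show that
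\begin{equation}\label{eq:goal}
v^{-1}\iint\p_\kappa\big(A\text{ is typical and }\kappa(X'_e)=\kappa(X_e)\text{ for all }e\big)\,d\mu(Z')\,d\mu(Z)\le e^{-cn^2h},
\end{equation}
where the integral is over regular $Z,Z'$ whose cells differ on more than $\eta n^2$ pairs.

Mark the blocks that contain some $X_e$, and let $\Gamma$ be the graph of pairs $e$ for which $X'_e$ lies in a marked block. Let $T$ be the set of vertices whose degree in $\Gamma$ is less than $\Delta:=\sqrt{npd}$, and note that $d\ll\Delta\ll np$. We bound the measure of the $Z'$ with $|T|=t$, and then give two bounds on the integrand.

\emph{Measure.} There is a set $S$ of $o(n)$ vertices such that every vertex outside $T$ has at least $2d$ neighbors in $S$ in the graph $\Gamma$. Indeed, a random set of density $4d/\Delta$ works by the Chernoff bound, as $d\gg\log n$. Fix $S$ and $T$, for which there are at most $4^n$ choices. Condition on $Z'_S$ and apply \eqref{eq:pin} to each vertex outside $S\cup T$. Since $\ell^{-d}=e^{(1-\delta)nh/2}$,
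\begin{equation}\label{eq:measure}
v^{-1}\mu\{Z'\text{ regular},\ |T|=t\}\le K^{O(nd)}\ell^{-d(t+o(n))}=e^{(1-\delta)tnh/2+o(n^2h)} .
\end{equation}

\emph{First bound.} At least $t(n-1)/2$ pairs meet $T$. Discard those that belong to $\Gamma$ or collide for $Z'$. There are at most $n\Delta+4n=o(n^2p)$ of these. For the remaining pairs, the numbers $X'_e$ lie in distinct unmarked blocks, so the bits $\kappa(X'_e)$ are i.i.d.\ and independent of $A$. They all match $A$ with probability $\prod_ep^{A_e}(1-p)^{1-A_e}$. For typical $A$ this is at most
\begin{equation}\label{eq:first}
e^{-tnh/2+o(n^2h)} .
\end{equation}

\emph{Second bound.} Consider the pairs whose two cells differ and which collide for neither $Z$ nor $Z'$. Each imposes the constraint that $\kappa$ agrees on two cells, and each cell occurs in at most two constraints. Hence, from any family of these constraints, we can select a third that involve disjoint cells.

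Let $p_0:=(\eta/(6e))^2$. If $p\ge p_0$, use $\eta n^2/4$ disjoint constraints, each of which holds with probability at most $1-p_0$. If $p<p_0$, typicality gives at least $\eta n^2p/2$ constraints with $A_e=1$. So there are $k:=\lceil\eta n^2p/6\rceil$ disjoint constraints with $\kappa=1$ on all of their $2k$ cells. This has probability at most $\binom{n^2}{k}p^{2k}\le(6ep/\eta)^k\le p^{k/2}$. In both cases the integrand is at most
\begin{equation}\label{eq:second}
e^{-c_\eta n^2h}
\end{equation}
for a constant $c_\eta>0$.

Multiply \eqref{eq:measure} by \eqref{eq:first} if $t\ge c_\eta n$, and by \eqref{eq:second} if $t<c_\eta n$. Summing over $t$ proves \eqref{eq:goal}.
\end{proof}

The split blocks now give an accuracy much finer than the length of a block. The second half of the next proof is a rank-sparsity argument in the spirit of \cite{CSPW11}.

\begin{lemma}\label{lem:most}
Except with negligible probability, there are $B\subset[n]$ and $O\in\cO(d)$ such that $|B|\le\gamma n$ and $\|Z_{B^c}-Z'_{B^c}O\|_F\le n\ell$.
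\end{lemma}

\begin{proof}
We may assume that $Z$ and $Z'$ are regular. Call a pair $e$ \emph{bad} if $|X_e-X'_e|>\ell$. Given $Z$, the indicators that the block of $X_e$ is split are i.i.d.\ $\mathrm{Bernoulli}(\gamma)$ outside $4n$ pairs. By Lemma~\ref{lem:vc} with $I_e=[X_e-\ell,X_e+\ell]$, the number of bad pairs in split blocks is $\gamma$ times the number of bad pairs, up to $o(n^2)$. For a bad pair in a split block, the two cells differ. So Lemma~\ref{lem:cells} with $\eta=\gamma^3/4$ shows that there are at most $\gamma^2n^2/2$ bad pairs. Let $B$ be the set of vertices that lie in more than $\gamma n$ bad pairs. Then $|B|\le\gamma n$.

Let $M$ be the restriction of $X-X'$ to $B^c\times B^c$. Write $M=M_0+M_1$, where $M_1$ contains the bad entries, so that $\|M_0\|_F\le n\ell$. Let $P$ and $P'$ be the projections onto the column spaces of $Z_{B^c}$ and $Z'_{B^c}$. If $u$ is supported on a set $J$ of size at most $\gamma n$, then (R3) gives
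\[
\|Pu\|\le\frac{\|Z_J\|\,\|u\|}{\sigma_d(Z_{B^c})}\le\frac{\|u\|}4,
\]
and likewise for $P'$. This applies to each row and column of $M_1$. Since $(I-P)M(I-P')=0$,
\[
\|M\|_F\le\|PM\|_F+\|MP'\|_F\le2n\ell+\tfrac12\|M_1\|_F\le2n\ell+\tfrac12\|M\|_F .
\]
Thus $\|M\|_F\le4n\ell$, and \eqref{eq:procrustes} completes the proof.
\end{proof}

It remains to locate a new point. Let $g$ equal $\kappa$ on unsplit blocks and $0$ on split blocks. Its values on the blocks are i.i.d.\ $\mathrm{Bernoulli}((1-\gamma)p)$. Put $g_Z(u):=(g(\ip{u,z_j}))_{j\le n}$, and let $|\cdot|$ denote the $\ell_1$ norm of such words. Fix an $\ell$-net $\cN$ of the sphere of size at most $(3/\ell)^d\le e^{nh/2}$.

\begin{lemma}\label{lem:new}
Let $B\subset[n]$ be a random set with $|B|\le\gamma n$, and let $z\in\cS^{d-1}$ be uniform and independent of $(Z,\kappa,B)$. The following hold except with negligible probability.
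\begin{enumerate}
\item[(i)] At most $\gamma np$ of the numbers $\ip{z,z_j}$ are within $n\ell$ of an endpoint of a block, and $g_Z(z)$ differs from $(\kappa(\ip{z,z_j}))_{j\le n}$ in at most $3\gamma np$ places.
\item[(ii)] Every $u\in\cN$ with $\|u-z\|>K^2\ell$ satisfies $|g_Z(u)-g_Z(z)|>21\gamma np$.
\item[(iii)] The word $g_Z(z)$ has at most $3\gamma np$ ones in $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z$ and a unit vector $u$ with $\|u-z\|>K^2\ell$, and expose $z_1,z_2,\dots$ in order. Call $j$ \emph{exceptional} if $\ip{z,z_j}$ is within $n\ell$ of an endpoint of a block, or if one of $\ip{z,z_j}$ and $\ip{u,z_j}$ shares a block with the other or with such a number for an earlier index. Given the past, this has probability at most $n^{O(1)}/K$. Hence there are at most $\gamma np$ exceptional indices, except with probability $(n^{O(1)}/K)^{\gamma np}\le e^{-nh}$. At the other indices all the blocks involved are distinct. The Chernoff bound now gives (i), and also $|g_Z(z)|\ge(1-3\gamma)np$, except with negligible probability.

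For (ii), note that at the non-exceptional indices, $g_Z(z)$ and $g_Z(u)$ agree with two independent i.i.d.\ $\mathrm{Bernoulli}((1-\gamma)p)$ words $b$ and $b'$. On the events just described, $|g_Z(u)-g_Z(z)|\le21\gamma np$ implies $|b-b'|\le22\gamma np$ and $|b'|\ge(1-26\gamma)np$. Given $b$, there are at most $e^{nh(22\gamma p)}$ such words $b'$, each of probability at most $e^{-(1-26\gamma)nh}$. Since $\sup_{p\le1/2}h(sp)/h(p)\to0$ as $s\to0$, the total is at most $e^{-3nh/4}$ for small $\gamma$. A union bound over $\cN$ gives (ii).

In (iii), the set $B$ may depend on $\kappa$. We remove this dependence by the standard device of taking many independent copies of $z$. Fix a regular $Z$. For $J\subset[n]$ with $|J|\le\gamma n$, let $\psi_J(g)$ be the probability over $z$ that the numbers $\ip{z,z_j}$, $j\in J$, hit at least $2\gamma np$ distinct blocks on which $g=1$. In view of the bound on exceptional indices, it suffices to show that $\E\max_J\psi_J$ is negligible.

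Now $\E\psi_J^n$ is the probability that $n$ independent copies of $z$ all have this property. Expose the copies one at a time, together with the values of $g$ on the blocks they hit. At most $n^2$ blocks are ever exposed. By \eqref{eq:pin}, the next copy hits fewer than $2d\le\gamma np/2$ exposed blocks, except with probability $K^{O(d)}\ell^d$. It hits at most $\gamma n$ new blocks, and $g=1$ on at least $\frac32\gamma np$ of them with probability at most $e^{-c\gamma np}$. So $\E\psi_J^n\le\rho^n$ for a negligible $\rho$ that does not depend on $J$ or $Z$. It follows that
\[
\E\max_J\psi_J\le\Big(\sum_J\E\psi_J^n\Big)^{1/n}\le2\rho . \qedhere
\]
\end{proof}

We can now prove $(\ast)$. Draw $Z'$ using only the graph on $[n]$. For $z\in\{z_{n+1},z_{n+2}\}$, let $a\in\{0,1\}^n$ list its observed edges to $[n]$, and let $\hat z\in\cN$ minimize $|g_{Z'}(\hat z)-a|$.

Take $B$ and $O$ from Lemma~\ref{lem:most}, with $B=\emptyset$ and $O=I$ if they do not exist, and put $w:=Oz$. Each of $z$ and $w$ is uniform and independent of $(Z,Z',\kappa,B)$. So Lemma~\ref{lem:new} applies to both $(Z,z)$ and $(Z',w)$. For $j\notin B$ we have $|\ip{z,z_j}-\ip{w,z'_j}|\le n\ell$. By (i) and (iii),
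\[
|g_{Z'}(w)-a|\le|g_{Z'}(w)-g_Z(z)|+|g_Z(z)-a|\le7\gamma np+3\gamma np .
\]
By (i) again, the point of $\cN$ nearest to $w$ has a word within $11\gamma np$ of $a$. Hence $|g_{Z'}(\hat z)-g_{Z'}(w)|\le21\gamma np$, and (ii) gives $\|\hat z-Oz\|\le K^2\ell$. The same $O$ serves for both new points, so $\ip{\hat z_{n+1},\hat z_{n+2}}$ is the required estimate.

\subsection{Case $np\ge(2+\varepsilon)d$}\label{sec:b}

By passing to subsequences, we may assume that $np/d\to\alpha\in(2,\infty]$. Suppose first that $\alpha=\infty$. Then $\beta\ge(np/d)\log(1/p)\gg\log n$, because either $p\le n^{-\varepsilon/2}$ or $np/d\ge n^{\varepsilon/2}$. So part (a) applies.

Now let $\alpha<\infty$, so that $\log(1/p)\asymp\log n$ and $\beta\sim\alpha\log(1/p)$. Fix $\delta\in(0,1)$ with $\alpha/2-3\delta>1$. It suffices to achieve risk $O(p^{\alpha-8\delta})$. The loss of our estimator will be at most $n^{O(1)}$, so we may ignore events of probability $n^{-\omega(1)}$.

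\paragraph{The model.}
Declare $n_0:=\lceil n/\log n\rceil$ vertices to be \emph{hubs}. Between hubs, use the link from part (a) with density at most $p_0:=p\log^{3/2}n$. This is allowed because $n_0h(p_0)/d\gg\log n$, and it uses $o(n^2p)$ edges on average. Put no edges between non-hubs. Between a hub and a non-hub, use the indicator of the periodic set
\[
S:=\Lambda\mathbb{Z}+[\Lambda/4,\Lambda/4+w],
\]
where
\[
\ell:=p^{\alpha/2-3\delta},\qquad q:=\frac{(\alpha/2-\delta)d}{n_0}=p^{1+o(1)},\qquad w:=\frac{\ell}{\sqrt d},\qquad\Lambda:=\frac wq .
\]
If $f$ is a unimodal density bounded by $b$, then $|\sum_{j\in\mathbb{Z}}f(x+j\Lambda)-1/\Lambda|\le2b$ for every $x$. Thus such a pair is an edge with probability $q+O(\ell)=(1+o(1))q$. The expected number of edges is $(\alpha/2-\delta+o(1))nd\le\binom n2p$, as required.

\paragraph{The estimator.}
By part (a), the Gram matrix of the hubs can be estimated with risk $n^{-\omega(1)}$. Factor the nearest positive semidefinite matrix of rank at most $d$. By \eqref{eq:procrustes}, this gives estimates $\hat z_j$ of all hubs with error $n^{-\omega(1)}\le w$, up to a common orthogonal transformation.

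Let $\cN$ be a maximal $(\ell/\log n)$-separated subset of the sphere, transformed by an independent Haar element of $\cO(d)$. For a non-hub, output any $u\in\cN$ such that $\ip{u,\hat z_j}$ is within $2w$ of $S$ for all of its neighbors $j$. In the analysis we may take the common orthogonal transformation to be the identity. By Haar invariance, $\cN$ remains independent of $Z$ and $A$ after this change of coordinates.

\paragraph{The error.}
Condition on $\cN$ and on the position $z$ of a non-hub. The point $\bar z\in\cN$ nearest to $z$ satisfies $|\ip{\bar z-z,z_j}|\le w$ for all hubs, except with probability $2ne^{-(\log n)^2/2}$. So a valid output exists. Except with probability $e^{-cd}$, the vertex has at least $(\alpha/2-2\delta)d$ neighbors. Given the set of neighbors, their positions are independent copies of a uniform $y$ conditioned on $\ip{z,y}\in S$. For every unit vector $u$, we claim that
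\begin{equation}\label{eq:pass}
\p\big(\ip{u,y}\text{ is within $3w$ of }S\ \big|\ \ip{z,y}\in S\big)\le C\Big(q\log n+\frac{\ell}{\|u-z\|}\Big).
\end{equation}

The event $|\ip{z,y}|>1/2$ has conditional probability $n^{-\omega(1)}$. Given any other value of $\ip{z,y}$, the variable $\ip{u,y}$ has a unimodal density bounded by $C\sqrt d/\min\{\|u-z\|,\|u+z\|\}$. This proves \eqref{eq:pass} unless $\|u+z\|\le\ell/(q\log n)$. In that case, the offset $\Lambda/4$ in the definition of $S$ means that the event in \eqref{eq:pass} forces $|\ip{u+z,y}|\ge\Lambda/4$. The unconditional probability of this is at most $2e^{-(\log n)^2/32}\ll q^2$, which proves the claim.

For $\rho\ge1$, at most $(C\rho\log n)^d$ points of $\cN$ are at distance between $\rho\ell$ and $2\rho\ell$ from $z$. Let $p^{-\delta}\le\rho\le2/\ell$. By \eqref{eq:pass}, the probability that one of them is a valid output is at most
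\[
\Big(p^{o(1)}\rho\,\max\{p,1/\rho\}^{\alpha/2-2\delta}\Big)^d\le\Big(p^{o(1)}\max\{p^\delta,\rho^{-\delta}\}\Big)^d\le p^{(\delta^2-o(1))d}.
\]
Summing over dyadic $\rho$ and over the vertices, we find that all positions are estimated to within $\ell p^{-\delta}=p^{\alpha/2-4\delta}$. Lemma~\ref{lem:gram}(i) gives risk $O(p^{\alpha-8\delta})$.

\subsection{Case $np\le(2-\varepsilon)d$}\label{sec:c}

In this section constants may depend on $\varepsilon$. Fix links $\kappa_e$, extended by zero outside $[-1,1]$, and let $E$ be the edge set of the graph. Put
\[
\lambda:=\log(n/d),\qquad q:=\lceil\sqrt\lambda\,\rceil,\qquad\tau:=e^{-\lambda/q},\qquad k:=\lfloor(1-\varepsilon/8)d\rfloor .
\]
Then $\tau\ge e^{-q}$ and $\tau^2\lambda\to0$. We reveal the points to accuracy $\tau$, which makes the inner products nearly linear in the remaining unknowns. We then show that the graph cannot improve this accuracy by more than a factor $e^{O(q)}$.

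Let $y_1,\dots,y_n$ be i.i.d.\ uniform on the sphere, forming the rows of $Y$, and let $P_i$ be the projection onto $y_i^\perp$. Given $Y$, let $w_i$ be independent and uniform in the ball of radius $\sqrt d$ in $y_i^\perp$. We generate the latent points as
\[
z_i:=s_iy_i+\frac{\tau}{\sqrt d}w_i,\qquad s_i:=\sqrt{1-\tau^2\|w_i\|^2/d}.
\]
They are uniform by rotation invariance. For $e=\{i,j\}$, define
\[
\xi_e:=\frac{\sqrt d}{\tau}\big(X_e-\ip{y_i,y_j}\big),\qquad
\eta_e:=\Big(\frac dn+\int_\R\kappa_e\Big(\ip{y_i,y_j}+\frac{\tau\xi}{\sqrt d}\Big)e^{-\xi^2}d\xi\Big)^{1/q}\ge\tau .
\]
For $T\subset[n]$, let $E_T$ be the set of edges that meet $T$. Let $\cF_T$ be the family of sets $F$ of pairs with the following property: each pair in $F$ can be assigned to one of its endpoints in $T$ so that no vertex receives more than $k$ pairs.

\begin{lemma}\label{lem:good}
With probability at least $\varepsilon/8$, all of the following hold.
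\begin{enumerate}
\item[(G1)] $\det(Y_JY_J^\top)\ge C^{-d}$ whenever $|J|\le k+1$.
\item[(G2)] $\sum_e\eta_e^q\le Cnd$, where the sum is over all pairs.
\item[(G3)] $\sum_{e\in E}\xi_e^2\le Cnd$, and $Z$ is well conditioned.
\item[(G4)] $E_T\in\cF_T$ for some $T$ with $|T|\ge\varepsilon n/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
The determinant in (G1) is a product of independent $\mathrm{Beta}(\frac{d-r}2,\frac r2)$ variables with $1\le r\le k$. For $s:=\lfloor\varepsilon d/32\rfloor$, each has moment of order $-s$ equal to $\prod_{j=1}^s\frac{d-2j}{d-r-2j}\le(16/\varepsilon)^s$. By Markov's inequality, (G1) with $C=16e/\varepsilon$ fails with probability at most $n^de^{-sd}=o(1)$.

Let $\phi$ be the density of $\sqrt dX_e$. Then
\[
\E\eta_e^q=\frac dn+\int\kappa_e(x/\sqrt d)\int\phi(x-\tau\xi)e^{-\xi^2}d\xi\,dx .
\]
If $x^2\le10\lambda$, log-concavity gives $\phi(x-\tau\xi)\le\phi(x)e^{2\tau|x\xi|}$, so the inner integral is at most $C\phi(x)$. The other values of $x$ contribute at most $d/n$, by the subgaussian tail bound. Hence $\E\eta_e^q\le C\,\E A_e+2d/n$, and the sum in (G2) has expectation at most $Cnd$.

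The law of $(y_i,z_i)$ is rotation invariant, and hence exchangeable. So given $Z$ and $A$, we can write $y_i=s_iz_i+\tau v_i$, where the $v_i$ are independent and uniform in the unit ball of $z_i^\perp$, and $0\le1-s_i\le\tau^2$. Expanding $\ip{y_i,y_j}$ gives $\E[\xi_e^2\mid Z,A]\le C(1+\tau^2dX_e^2)$. Separating the pairs with $dX_e^2>10\lambda$ gives $\E\sum_{e\in E}dX_e^2\le C\lambda nd$. So the sum in (G3) also has expectation at most $Cnd$. For large $C$, (G1)--(G3) therefore hold with probability at least $1-\varepsilon/8$.

Since $\E|E|\le(1-\varepsilon/2)nd$, we have $|E|\le(1-\varepsilon/4)nd$ with probability at least $\varepsilon/4$. We show that this implies (G4). Let $e(U)$ count the edges inside $U$, choose $U$ to maximize $e(U)-k|U|$, and put $T:=U^c$. Then $k|U|\le e(U)\le|E|$, which gives $|T|\ge\varepsilon n/10$. Also, $e(U\cup T')-e(U)\le k|T'|$ for every $T'\subset T$. This is Hall's condition for the required assignment.
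\end{proof}

Fix a set $T$. Condition on a value of $Y$ that satisfies (G1) and (G2), on the points $z_i$ with $i\notin T$, and on the edges inside $T^c$. After choosing orthonormal bases of the spaces $y_i^\perp$, we regard $W:=(w_i)_{i\in T}$ as a vector in $\R^m$, where $m:=(d-1)|T|$. It is uniform on a product of balls $\Omega$. Its density is at most $1$, because $\Omega\supset[-1,1]^m$.

For $i\in T$, the gradient of $\xi_{ij}$ with respect to $w_i$ is
\begin{equation}\label{eq:gradient}
P_iz_j-\frac{\tau\ip{y_i,z_j}}{s_i\sqrt d}\,w_i,
\end{equation}
which is within $C\tau$ of $P_iy_j$. For a pair $e=\{i,j\}$ that meets $T$, let $a_e\in\R^m$ have block $i$ equal to $P_iy_j$ if $i\in T$, block $j$ equal to $P_jy_i$ if $j\in T$, and zeros elsewhere. For $F\in\cF_T$, let $R_F$ be the rigidity matrix with rows $(a_e)_{e\in F}$, and define
\[
\Phi(F):=\det\big(I+\Lambda R_FR_F^\top\Lambda\big)^{1/2},\qquad\Lambda:=\mathrm{diag}(1/\eta_e)_{e\in F}.
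\]
If all $\eta_e^q$ are of order $d/n$, one may think of $\Phi(F)^{-q}$ as a version of $(d/n)^{\mathrm{rank}\,R_F}$ that is stable under perturbations of size $\tau$. The next lemma says that graphs with many nearly dependent edges are too few to matter. The random ordering in its proof is borrowed from Radhakrishnan's proof of Br\'egman's theorem \cite{Rad97}.

\begin{lemma}\label{lem:count}
We have $\sum_{F\in\cF_T}\Phi(F)^{-q}\le C^{qnd}$.
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian $m\times q$ matrix with blocks $(G_i)_{i\in T}$, and put
\[
\omega_e:=\exp\Big(-\frac{\|G^\top a_e\|^2}{2\eta_e^2}\Big)\in(0,1],\qquad D_i:=\sum_{j\ne i}\omega_{ij}\quad(i\in T).
\]
A Gaussian integral gives $\Phi(F)^{-q}=\E\prod_{e\in F}\omega_e$. By the definition of $\cF_T$,
\begin{equation}\label{eq:orient}
\sum_{F\in\cF_T}\prod_{e\in F}\omega_e\le\prod_{i\in T}\sum_{r=0}^k\frac{D_i^r}{r!}\le e^{nd}\prod_{i\in T}\Big(1+\frac{D_i}d\Big)^k .
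\end{equation}

Order the vertices by i.i.d.\ uniform labels in $[0,1]$, and let $D_i^-$ be the part of $D_i$ that comes from vertices before $i$. Fix $G$ and the label $u$ of $i$. Then $D_i^-=\sum_j\omega_{ij}b_j$ with $b_j$ i.i.d.\ $\mathrm{Bernoulli}(u)$. With the convention $0/0=0$,
\[
1\ge\sum_j\E\frac{\omega_{ij}b_j}{D_i^-}=\sum_ju\,\omega_{ij}\,\E\frac1{\omega_{ij}+\sum_{l\ne j}\omega_{il}b_l}\ge uD_i\,\E\frac1{1+D_i^-}.
\]
Hence $\E\frac{d+D_i}{d+D_i^-}\le1+\frac1u$. Since $\int_0^1\log(1+\frac1u)\,du=\log4$, two applications of Jensen's inequality give
\begin{equation}\label{eq:order}
\prod_{i\in T}\Big(1+\frac{D_i}d\Big)^k\le4^{nd}\;\E_{\mathrm{order}}\prod_{i\in T}\Big(1+\frac{D_i^-}d\Big)^k .
\end{equation}

Now fix the order and a vertex $i\in T$, and condition on the blocks of $G$ before $i$. Let $J$ be a set of at most $k$ vertices before $i$. The Gram determinant of $(P_iy_j)_{j\in J}$ equals that of $(y_j)_{j\in J\cup\{i\}}$. So by (G1), the Gaussian vector $(G_i^\top P_iy_j)_{j\in J}$ has density at most $C^{qd}(2\pi)^{-q|J|/2}$. Therefore
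\[
\E_{G_i}\prod_{j\in J}\omega_{ij}\le C^{qd}\prod_{j\in J}\eta_{ij}^q .
\]
Expand $(d+D_i^-)^k$ as a sum over sequences of $k$ terms, and bound every repeated factor $\omega_{ij}$ by $1$. Each term of a sequence is either $d$, one of at most $k$ repeats, or a new index. Thus
\[
\E_{G_i}\Big(1+\frac{D_i^-}d\Big)^k\le C^{qd}\Big(\frac{d+k+\sum_j\eta_{ij}^q}{d}\Big)^k\le C^{qd}\exp\Big(d+\sum_j\eta_{ij}^q\Big).
\]
The variable $D_i^-$ depends only on $G_i$ and earlier blocks, so we can integrate out the blocks from last to first. Combining the result with (G2), \eqref{eq:orient} and \eqref{eq:order} proves the lemma.
\end{proof}

We next bound the probability of seeing a given graph while $W$ lies in a given ball.

\begin{lemma}\label{lem:area}
Let $F\in\cF_T$, and let $\cB\subset\R^m$ be a ball of radius $\rho\sqrt{nd}$ with $\rho\le1$. Then
\[
\int_{\cB\cap\Omega}\prod_{e\in F}\kappa_e(X_e)e^{-\xi_e^2}\,dW\le C^{qnd}\rho^{m-k|T|}\,\Phi(F)^{-q}.
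\]
\end{lemma}

\begin{proof}
Let $M=M(W)$ be the Jacobian matrix of $W\mapsto(\xi_e)_{e\in F}$. By \eqref{eq:gradient} and $\eta_e\ge\tau$, we have $\|\Lambda(M-R_F)\|_F^2\le C|F|$. By Mirsky's inequality and Cauchy--Schwarz, the singular values of $\Lambda M$ and $\Lambda R_F$ differ by at most $C|F|\le Cnd$ in total. The function $x\mapsto\log(1+x^2)$ is $1$-Lipschitz. Together with the Cauchy--Binet formula, this gives
\[
C^{-nd}\Phi(F)^2\le\det(I+\Lambda MM^\top\Lambda)=\sum_{F_0,Q}(\det M_{F_0,Q})^2\prod_{e\in F_0}\eta_e^{-2}.
\]
The sum is over $F_0\subset F$ and $Q\subset[m]$ of equal size, so it has at most $4^{nd}$ terms. Hence for each $W$, some $(F_0,Q)$ satisfies $|\det M_{F_0,Q}|\ge C^{-nd}\Phi(F)\prod_{e\in F_0}\eta_e$. Hadamard's inequality gives $|\det M_{F_0,Q}|\le C^{nd}$. Raising the first inequality to the power $q$ and dividing by $q-1$ copies of the second, we get
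\begin{equation}\label{eq:minor}
|\det M_{F_0,Q}|\ge C^{-qnd}\,\Phi(F)^q\prod_{e\in F_0}\eta_e^q .
\end{equation}

Fix $(F_0,Q)$ and consider the part of $\cB\cap\Omega$ on which \eqref{eq:minor} holds. Drop the factors with $e\notin F_0$ from the integrand, and apply the area formula to the map $W\mapsto((\xi_e)_{e\in F_0},W_{Q^c})$. Its Jacobian determinant is $\pm\det M_{F_0,Q}$. Each preimage of a point gives a nondegenerate solution of $|F_0|+|T|$ equations of degree at most $2$ in the unknowns $W_Q$ and $(s_i)_{i\in T}$. By B\'ezout's theorem, there are at most $2^{nd}$ preimages.

In the new variables, the integral over $\xi_e$ is at most $\eta_e^q$, which cancels the corresponding factor in \eqref{eq:minor}. The variable $W_{Q^c}$ ranges over a ball of radius $\rho\sqrt{nd}$ in some dimension $r$ with $m-k|T|\le r\le nd$. This ball has volume at most $C^{nd}\rho^r$. Summing over $(F_0,Q)$ proves the lemma.
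\end{proof}

To finish the proof, let $\hat X$ be any deterministic estimator, and put $\delta:=\tau e^{-C_1q}$ for a large constant $C_1$. Fix $T$ with $|T|\ge\varepsilon n/10$, so that $m-k|T|\ge cnd$, and condition as above. Each possible value $F$ of $E_T$ determines $\hat X$. Suppose that $Z$ is well conditioned and $L(X,\hat X)\le\delta^2$. By Lemma~\ref{lem:gram}(ii) and the identity $w_i=(\sqrt d/\tau)P_iz_i$, the vector $W$ then lies in one of $(3/\delta)^{d^2}$ balls of radius $(C\delta/\tau)\sqrt{nd}$ determined by $F$.

We have $\p(E_T=F\mid W)\le\prod_{e\in F}\kappa_e(X_e)$. Moreover, $E_T=F$ and (G3) imply $\prod_{e\in F}e^{-\xi_e^2}\ge C^{-nd}$. Apply Lemma~\ref{lem:area} to each ball, sum over $F$ using Lemma~\ref{lem:count}, and then sum over $T$. This gives
\[
\p\big(\text{(G1)--(G4) hold and }L(X,\hat X)\le\delta^2\big)\le2^n(3/\delta)^{d^2}C^{qnd}\big(Ce^{-C_1q}\big)^{cnd}.
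\]
Since $\log(1/\delta)\le(C_1+1)q$ and $d\ll n$, the right-hand side tends to zero if $C_1$ is large enough. By Lemma~\ref{lem:good},
\[
\E L(X,\hat X)\ge\big(\varepsilon/8-o(1)\big)\delta^2\ge\exp\big(-C\sqrt{\log(n/d)}\big).
\]
All estimates were uniform in the links, so this proves part (c).

\end{document}
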